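\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{namedassumption}[1]{\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}
\newcommand{\dt}{{\Delta t}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lap}{Lap}

\title{Continuous-Time RL without State Coverage:\\
Optimal Policies from Transitions That Start in an Arbitrarily Small Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

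\begin{document}
\maketitle

\begin{abstract}
We consider offline reinforcement learning for a controlled diffusion observed
through one-step transitions. Existing guarantees need the starting states to
cover the region that matters for control, and they contain an error that
vanishes only with the sampling interval. We show that neither requirement is
intrinsic for elliptic dynamics with periodic coefficients and a known reward.
Transitions that start in an arbitrarily small ball, observed at one arbitrary
sampling interval, determine the drift and the diffusion matrix on the whole
state space. No reversibility, analyticity or parametric form is assumed.
Consequently the optimal continuous-time policy can be learned consistently at
every state, for every discount rate.

When the diffusion matrix is known and the drift has $\alpha$ bounded
derivatives, finitely many reset states inside the ball suffice. A
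moment-matching algorithm then has value gap $O(n^{-\alpha/(2\alpha+d+4)})$,
uniformly over initial states. In dimension $d\ge2$ we prove a matching lower
bound, which holds even for learners that query a simulator adaptively at
arbitrary states. Thus, at a fixed sampling interval, the lack of state
coverage costs only a constant factor.
\end{abstract}

\section{Introduction}

Data from a physical system rarely start everywhere. A robot is reset to a few
safe poses, or an experiment is prepared in a narrow range of conditions. An
action is held for a time $\dt$, and the state is measured again. The
controller built from these data must nevertheless act in continuous time and
at every state it may reach. We ask how much of the control problem is
determined by transitions $(s_i,a_i,s_i')$ whose starting states all lie in a
small ball $U$.

One route is to learn a value function from sampled Bellman residuals
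\cite{JZ,Zhu,ZZZ}. Yao, Zhang, Yang and Zhu \cite{YZYZ}, whose work is the
starting point of this paper, prove an end-to-end guarantee of this kind for
PhiBE policy iteration. They assume a large discount rate, a small step, and a
density of starting states bounded below on a ball $B_{2R}$. Their bound holds
on $B_R$ and contains terms of order $\dt$ and $Re^{-R}$ that do not decrease
with the sample size. Mou \cite{Mou} treats general function classes, with
errors measured under the behavior occupancy measure and with a
discretization term. In discrete time, some form of coverage is necessary
\cite{CJ}. Pessimism weakens it to coverage of the states visited by a
comparator policy \cite{JYW,RZMJR}, which still fails when all starting states
lie in $U$.

Another route is to identify the dynamics. The usual objection is aliasing:
distinct linear systems can have the same sampled transitions
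\cite{Phillips,HSargent}. Hansen and Scheinkman \cite{HS} showed that
reversibility removes this ambiguity. Gobet, Hoffmann and Rei\ss{} \cite{GHR}
found the minimax rates at a fixed step in dimension one. Nickl \cite{Nickl}
and Alberti, Barnes, Jambhale and Nickl \cite{ABJN} proved injectivity,
stability and convergence rates for a scalar diffusivity in a reversible
multidimensional model. These results rely on self-adjointness, which a
controlled drift typically destroys. They also use transitions from every
state.

Both routes therefore leave the same question open. Can one learn to control a
diffusion at states from which no transition was ever observed? For periodic
elliptic dynamics we show that one can, in three steps.

First, the transitions from any ball $U$, at any single step $\dt$, determine
the drift and the diffusion matrix everywhere (Theorem~\ref{thm:id}). The
optimal policy is then learnable with no discretization or localization error
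(Corollary~\ref{cor:consistent}). Second, for a known diffusion matrix, the
drift is a Lipschitz function of the endpoint laws from finitely many starting
states in $U$ (Theorem~\ref{thm:stable}). Third, this gives a policy with value
gap $O(n^{-\alpha/(2\alpha+d+4)})$ in the supremum norm
(Theorem~\ref{thm:main}). For $d\ge2$ no choice of starting states, adaptive or
not, gives a better rate in general (Theorem~\ref{thm:lower}).

The proofs borrow several ideas. The commutation of a generator with its
transition operator was used for inference in \cite{HS}. Adding a variable to
turn a parabolic problem into an elliptic one is due to Lin \cite{Lin} and
Lebeau and Robbiano \cite{LR}. Ratios of solutions, and finite families of
solutions with nondegenerate gradients, appear in \cite{BU,ABJN}. The
invariance of harmonic forms under Killing flows is classical \cite{YB}. The
step that makes a small ball sufficient is the combination of two estimates
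for non-self-adjoint generators. One is an observation inequality whose
H\"older exponent is arbitrarily close to one. The other reads the diffusion
matrix from the exact exponential rate at which high frequencies are damped.

Section~\ref{sec:setup} describes the problem, Section~\ref{sec:alg} the
algorithm, and Section~\ref{sec:theory} the guarantees. Section~\ref{sec:concl}
lists what remains open. The longer proofs are in the appendices.

\section{Problem setup and the coverage gap}\label{sec:setup}

\subsection{Continuous-time control with localized one-step data}

The state follows
\[
ds_t=b(s_t,a_t)\,dt+\Sigma(s_t)^{1/2}\,dB_t,\qquad s_t\in\R^d,\quad a_t\in\A .
\]
For a measurable feedback policy $\pi$ and a discount rate $\beta>0$, let
\[
V^\pi(s)=\E\Bigl[\int_0^\infty e^{-\beta t}r(s_t,\pi(s_t))\,dt\Bigm|s_0=s\Bigr],
\qquad V^*=\sup_\pi V^\pi .
\]
Let $\rho_\dt(\cdot\mid s,a)$ be the law of $s_\dt\in\R^d$ when $s_0=s$ and the
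action is held at $a$. Given the pairs $(s_i,a_i)_{i\le n}$, the endpoints
$s_i'\sim\rho_\dt(\cdot\mid s_i,a_i)$ are independent. The reward function is
known. Some such assumption is unavoidable, because rewards recorded in $U$ say
nothing about rewards elsewhere.

\begin{namedassumption}{A1 (Periodic elliptic dynamics)}
The action set $\A$ is a compact metric space, and $r,b,\Sigma$ are
$\Z^d$-periodic in the state. The reward is continuous, $a\mapsto b(\cdot,a)$
is continuous into $C^2$, and $\Sigma\in C^3$ is positive definite.
\end{namedassumption}

Any other period lattice reduces to $\Z^d$ by a linear change of variables.
Function spaces are taken over $\T=\R^d/\Z^d$ unless a domain is shown, and
$\norm{\cdot}$ is the $L^2$ norm or its operator norm. We fix $p=2d$ and let
$p'$ be its conjugate exponent. Throughout, $U$ is an open ball. We may shrink
it, so we identify it with its image in $\T$.

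For a fixed action the generator is $L=\frac12\Sigma:\nabla^2+b\cdot\nabla$. We
write $P_t=e^{tL}$ and $P=P_\dt$. If $s_0\sim\nu$, let $q^b_{\nu,t}$ be the
density of $s_t$ modulo $\Z^d$. Put $q^b_\nu=q^b_{\nu,\dt}$ and
$m^b_\nu=\E s_\dt\in\R^d$.

\subsection{Why Bellman residuals are not enough}

A transition from $s_i$ tests the Bellman equation at $s_i$ only. If $\rho_\dt$
were an arbitrary Markov kernel, its rows outside $U$ could be changed without
changing the law of the data. This remains true when the endpoints have full
support. A positive result must therefore use the fact that $P$ is the
exponential of a differential operator.

\subsection{Two identities that reach outside the ball}

Suppose two generators satisfy $P^1f=P^2f$ on $U$ for all $f$. Each $L_i$
commutes with $P^i$ and is local. Hence, for smooth $f$,
\begin{equation}\label{eq:commute}
(L_2-L_1)P^1f=P^1(L_2-L_1)f\quad\text{on }U .
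\end{equation}
The right side involves the coefficients on all of $\T$.

Next, let $h_t=q^b_{\nu,t}/q^b_{\nu_0,t}$ for two initial laws. Both densities
solve $\partial_tq=L^*q=\frac12\nabla^2:(\Sigma q)-\dv(bq)$, so the product rule
gives
\begin{equation}\label{eq:ratio}
\partial_th=\tfrac12\Sigma:\nabla^2h+
\bigl(\dv\Sigma+\Sigma\nabla\log q^b_{\nu_0,t}-b\bigr)\cdot\nabla h
\quad\text{on }\T .
\end{equation}
The operator on the right generates the time-reversed diffusion \cite{HP}.
Equation \eqref{eq:ratio} displays the drift at the \emph{endpoint}. It cannot
be solved for $b$ directly, since $\partial_th$ is not observed at a single
step.

\section{Endpoint matching}\label{sec:alg}

The algorithm and its rate use two further assumptions. The identification
theorem needs neither.

\begin{namedassumption}{A2 (Smoothness class)}
The set $\A$ is finite, and $\Sigma$ is known and $C^\infty$. For an integer
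$\alpha\ge3$ and some $\Lambda>0$, every $b(\cdot,a)$ belongs to
$\Theta=\{b:\norm{b}_{W^{\alpha,\infty}}\le\Lambda\}$.
\end{namedassumption}

\begin{namedassumption}{A3 (Starting states)}
For a mesh $\delta>0$, fix open balls $C_1,\dots,C_M$ of radius $\delta/2$ that
have centers in $U$ and cover $U$. Each set
$I_{a,j}=\{i:a_i=a,\ s_i\in C_j\}$ has at least $n_*\ge1$ elements.
\end{namedassumption}

Cycling through the $M$ centers and the actions gives
$n_*=\lfloor n/(M|\A|)\rfloor$. So A3 allows data with only $M$ distinct
starting states, however large $n$ is.

Let $\nu_{a,j}$ be the empirical law of the starting states in $I_{a,j}$. Let
$\widehat q_{a,j}$ be the empirical law of their endpoints modulo $\Z^d$, and
$\widehat m_{a,j}$ the average endpoint in $\R^d$. Fix a smooth even function
$\chi$ equal to $1$ on $\{|k|\le1\}$ and to $0$ on $\{|k|\ge2\}$. Let $S_J$ be
the Fourier multiplier $\chi(k/J)$, $k\in\Z^d$, and define
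\begin{equation}\label{eq:criterion}
\mathcal E_a(b)=\max_{j\le M}\Bigl\{
\norm{S_J(\widehat q_{a,j}-q^b_{\nu_{a,j}})}_{L^p}
+|\widehat m_{a,j}-m^b_{\nu_{a,j}}|\Bigr\}.
\end{equation}
This criterion is continuous on $\Theta$, which is compact in $C^2$, so it has
a measurable minimizer.

\begin{algorithm}[H]
\caption{Endpoint matching with greedy planning}\label{alg}
\begin{algorithmic}[1]
\STATE Set $J=n_*^{1/(2\alpha+d+4)}$ and $\widehat\Sigma=\Sigma$.
\STATE For each action $a$, choose
$\widehat b(\cdot,a)\in\arg\min_{b\in\Theta}\mathcal E_a(b)$.
\STATE Solve $\beta\widehat V=\frac12\widehat\Sigma:\nabla^2\widehat V+
\max_a\{r(\cdot,a)+\widehat b(\cdot,a)\cdot\nabla\widehat V\}$ on $\T$.
\RETURN a measurable selector $\widehat\pi(s)$ of the maximizing action.
\end{algorithmic}
\end{algorithm}

\section{Identification, stability and the main guarantee}\label{sec:theory}

We first reduce the control error to an error in the coefficients. We then
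show that the data determine the coefficients, make this quantitative, and
bound the sampling error.

\subsection{Transfer from coefficients to control}

\begin{proposition}[Transfer]\label{prop:transfer}
Let $(b,\Sigma)$ and $(\widehat b,\widehat\Sigma)$ satisfy A1, and let
$\widehat\pi$ be given by the last two lines of Algorithm~\ref{alg}. Then
\[
\norm{V^*-V^{\widehat\pi}}_\infty\le
C\Bigl(\bigl\|\max_a|\widehat b(\cdot,a)-b(\cdot,a)|\bigr\|_{L^p}
+\norm{\widehat\Sigma-\Sigma}_\infty\Bigr).
\]
The constant depends only on $d$, $\beta$, $\norm r_\infty$, and the norms and
ellipticity constants of the coefficients.
\end{proposition}

This is a standard verification argument; see Appendix~\ref{app:standard}.

\subsection{Identification from a small ball}

\begin{theorem}[Identification]\label{thm:id}
For $i=1,2$ let $L_i=\frac12\Sigma_i:\nabla^2+b_i\cdot\nabla$ have periodic
coefficients, with $b_i\in C^2$ and $\Sigma_i\in C^3$ positive definite. Let
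$\dt>0$ and let $U$ be any open ball. Suppose that, from every starting point
in $U$, the two diffusions give $s_\dt$ the same mean and the same law modulo
$\Z^d$. Then $\Sigma_1=\Sigma_2$ and $b_1=b_2$ on all of $\R^d$.
\end{theorem}

The proof is in Appendix~\ref{app:id}.

\begin{remark}
The theorem applies to one action at a time, so it also identifies an
action-dependent diffusion matrix. The mean is needed: with $\Sigma=I$, the
constant drifts $0$ and $e_1/\dt$ give the same law modulo $\Z^d$. Noise is
needed too, since a deterministic trajectory stays within distance
$\dt\norm b_\infty$ of its starting point.
\end{remark}

\begin{corollary}[Consistency with unknown drift and diffusion]\label{cor:consistent}
Let $\mathfrak M$ be a set of pairs $(b,\Sigma)$ that satisfy A1, compact in
$C(\A;C^2)\times C^3$. Let the $(s_i,a_i)$ be i.i.d.\ from an unknown law $\mu$
whose support contains $U\times\A$. For every $\dt,\beta>0$ there are policies
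$\widehat\pi_n$, computed from the data, such that
\[
\lim_{n\to\infty}\ \sup_{(b,\Sigma)\in\mathfrak M}
\E\norm{V^*-V^{\widehat\pi_n}}_\infty=0 .
\]
\end{corollary}

\subsection{Stability from finitely many starting states}

Call a family $\mathcal N$ of compactly supported probability measures
\emph{$\delta$-dense in $U$} if, for each $x\in U$, some member is supported in
the ball $B(x,\delta)$. Define
\[
D_{\mathcal N}(b,b')=\sup_{\nu,\nu_0\in\mathcal N}\Bigl\{
\norm{q^{b'}_\nu-q^b_\nu}_{W^{1,p}}
+\Bigl\|\frac{q^{b'}_\nu}{q^{b'}_{\nu_0}}-\frac{q^b_\nu}{q^b_{\nu_0}}\Bigr\|_{W^{2,p}}
+|m^{b'}_\nu-m^b_\nu|\Bigr\}.
\]

\begin{theorem}[Lipschitz stability]\label{thm:stable}
Let $\Sigma$ and $\Theta$ be as in A2. For every $\dt>0$ and every ball $U$
there are $\delta_0>0$ and $C<\infty$ such that
\[
\norm{b'-b}_{L^p}\le C\,D_{\mathcal N}(b,b')
\]
for all $b,b'\in\Theta$ and all families $\mathcal N$ that are $\delta_0$-dense
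in $U$.
\end{theorem}

The proof is in Appendix~\ref{app:stable}.

\begin{remark}
Taking Dirac masses, one finite set of starting states in $U$ distinguishes all
drifts in the infinite-dimensional class $\Theta$. The ratios in
$D_{\mathcal N}$ matter for the rate. An endpoint density has $\alpha+1$
derivatives, whereas a ratio has $\alpha+2$. Placing two derivatives on the
densities themselves would give a suboptimal exponent.
\end{remark}

\subsection{Finite-sample error}

\begin{proposition}[Sampling error]\label{prop:sample}
Assume A1--A3 and let $\mathcal N_a=\{\nu_{a,1},\dots,\nu_{a,M}\}$.
Conditionally on the starting states and actions,
\[
\E\,D_{\mathcal N_a}\bigl(b(\cdot,a),\widehat b(\cdot,a)\bigr)
\le C\,n_*^{-\alpha/(2\alpha+d+4)},
\]
where $C$ depends only on $d,\alpha,\Lambda,\Sigma,\dt,\chi$ and $M$.
\end{proposition}

The proof is in Appendix~\ref{app:sample}.

\subsection{Global end-to-end main theorem}

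\begin{theorem}[Control without state coverage]\label{thm:main}
Assume A1 and A2. Fix any $\dt>0$, any $\beta>0$ and any ball $U$, and let
$\delta_0$ be as in Theorem~\ref{thm:stable}. If A3 holds with
$\delta\le\delta_0$, then, conditionally on the starting states and actions,
the output of Algorithm~\ref{alg} satisfies
\[
\E\,\sup_{s\in\R^d}\bigl(V^*(s)-V^{\widehat\pi}(s)\bigr)
\le C\,n_*^{-\alpha/(2\alpha+d+4)} .
\]
The constant does not depend on $n_*$, on the true drift, or on the positions
of the starting states within the cells.
\end{theorem}

\begin{proof}
Each $x\in U$ lies in some $C_j$, and then $C_j\subset B(x,\delta)$. So every
$\mathcal N_a$ is $\delta_0$-dense in $U$. Theorem~\ref{thm:stable} and
Proposition~\ref{prop:sample} bound
$\E\norm{\widehat b(\cdot,a)-b(\cdot,a)}_{L^p}$ by the stated rate. Sum over
the actions and apply Proposition~\ref{prop:transfer}.
\end{proof}

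If the $(s_i,a_i)$ are i.i.d.\ from a law whose support contains $U\times\A$,
then one can take $n_*\ge cn$ outside an event of exponentially small
probability. The rate then holds with $n$ in place of $n_*$. The next theorem
shows that access to more starting states does not improve it.

\begin{theorem}[Lower bound for every design]\label{thm:lower}
Let $d\ge2$, $2\le|\A|<\infty$, $\Sigma=I$ and $r(s,a)=\sin(2\pi s^{(1)})$,
where $s^{(1)}$ is the first coordinate. Fix $\dt,\beta,\Lambda>0$ and
$\alpha\ge3$. There is $c>0$ such that, for all large $n$, every learner
satisfies
\[
\sup_{b:\ b(\cdot,a)\in\Theta\ \forall a}\E\norm{V^*-V^{\widehat\pi}}_\infty
\ge c\,n^{-\alpha/(2\alpha+d+4)} .
\]
This holds even if the learner chooses each $(s_i,a_i)\in\R^d\times\A$ after
seeing the earlier transitions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
The constant in Theorem~\ref{thm:main} is not uniform as $\dt\to0$. An endpoint
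reaches a region at positive distance from the starting states with probability
at most $Ce^{-c/\dt}$, and the constant must reflect this. With localized data
a long sampling interval is useful: it carries information from distant
states, and it introduces no asymptotic bias.
\end{remark}

\section{Conclusion}\label{sec:concl}

For periodic elliptic diffusions with a known reward, offline control needs
neither coverage by the starting states nor a small sampling interval. The
transitions from one ball identify the dynamics everywhere. With a known
diffusion matrix, finitely many reset states already attain the worst-case rate
of an unrestricted simulator.

The results have limits. The algorithm is model-based, its fitting step is
nonconvex, and we make no claim about its running time. The constants
$\delta_0$ and $C$ come from a compactness argument and are not explicit. For an
unknown diffusion matrix we prove identification and uniform consistency, but no
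rate. Without periodicity we obtain identification only when the dynamics are
known on some open set (Remark~\ref{rem:nonperiodic}). Whether
Theorem~\ref{thm:id} holds for all bounded smooth coefficients on $\R^d$ remains
open.

\appendix

\section{Consequences of ellipticity}\label{app:standard}

Constants $c,C>0$ may change from line to line.

\subsection{Semigroup and continuation estimates}

Let $\Sigma\in C^1$ with $\Sigma\succeq\lambda I$, and let $b$ be bounded. Write
$L=\frac12\dv(\Sigma\nabla)+\tilde b\cdot\nabla$, with domain $H^2$. The
first-order term has relative bound zero with respect to the self-adjoint part.
Hence $e^{wL}$ is holomorphic on $L^2$ for $\operatorname{Re}w>0$. For
$|\vartheta|<\pi/2$ and $\omega=\norm{\tilde b}_\infty^2/(2\lambda)$,
\[
\operatorname{Re}\,e^{i\vartheta}\langle Lu,u\rangle
\le-\tfrac\lambda2\cos\vartheta\,\norm{\nabla u}^2
+\norm{\tilde b}_\infty\norm{\nabla u}\norm u
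\le\frac{\omega}{\cos\vartheta}\norm u^2 .
\]
Integrating along rays gives
\begin{equation}\label{eq:sector}
\norm{e^{wL}}\le\exp\bigl(\omega|w|^2/\operatorname{Re}w\bigr),
\qquad\operatorname{Re}w>0 .
\end{equation}
Cauchy's estimates then give $\norm{L^jP}\le C^{j+1}j!$. Each $P_t$ is
injective: if $P_tu=0$, the analytic function $\tau\mapsto P_\tau u$ vanishes
for $\tau\ge t$, hence for all $\tau>0$.

We also use H\"older stability for the elliptic Cauchy problem
\cite[Sections 3.2--3.3]{Isakov}. Let $\Omega$ be a bounded connected Lipschitz
domain, $\Gamma$ a flat open part of its boundary, and $\Omega'\Subset\Omega$.
Consider a second-order elliptic operator with real $C^1$ principal
coefficients and bounded lower-order coefficients. There are $C$ and
$\gamma\in(0,1)$ such that each of its null solutions $W\in H^2(\Omega)$
satisfies
\begin{equation}\label{eq:cauchy}
\norm W_{H^1(\Omega')}\le C\bigl(F+F^\gamma\norm W_{H^1(\Omega)}^{1-\gamma}\bigr),
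\qquad F=\norm W_{H^1(\Gamma)}+\norm{\partial_nW}_{L^2(\Gamma)} .
\end{equation}

\subsection{Regularity of endpoint densities}

For bounded measurable drifts, Aronson's Gaussian bounds \cite{Aronson} give,
uniformly in $\nu$ and $t>0$,
\begin{equation}\label{eq:aronson}
\norm{q^b_{\nu,t}}_{L^{p'}}\le C(1+t^{-d/(2p)})=C(1+t^{-1/4}).
\end{equation}

\begin{lemma}\label{lem:reg}
Let $\Sigma$ and $\Theta$ be as in A2, and fix $t_0\in(0,\dt)$. The following
hold uniformly in $b\in\Theta$ and in the initial laws.
\begin{enumerate}[label=(\alph*)]
\item For $t\in[t_0,\dt]$ and each $j\ge0$, the operator
$\partial_t^jP_t^*:L^1\to W^{\alpha+1,p}$ is bounded,
$\norm{\partial_t^jq^b_{\nu,t}}_{W^{\alpha+1,p}}\le C_j$, and
$q^b_{\nu,t}\ge c$.
\item For $t\le\dt$, the operator $P_t^*\dv$ has norm at most $Ct^{-1/2}$ on
$L^1$ and on $L^p$, and $P_t$ is bounded on $W^{2,p}$.
\item $\norm{q^b_\nu/q^b_{\nu_0}}_{W^{\alpha+2,p}}\le C$.
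\item Let $b_k\to b$ uniformly within $\Theta$, and let $\nu_k\to\nu$ weakly
with supports in a common bounded set. For $0<t\le\dt$,
$q^{b_k}_{\nu_k,t}\to q^b_{\nu,t}$ in $C^2$, $m^{b_k}_{\nu_k}\to m^b_\nu$, and
$P^{b_k}_tf\to P^b_tf$ in $C^1$ for each $f\in C^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $P_t$ and $P_t^*$ are analytic semigroups on $L^p$ with domain $W^{2,p}$
\cite[Chapter 3]{Lunardi}. Together with the Gaussian upper bound, this shows
that $(L^*)^jP_t^*$ maps finite measures boundedly into $L^p$. The coefficients
of $L^*$ lie in $W^{\alpha-1,\infty}$. So elliptic regularity
\cite[Chapter 9]{GT} gives
$\norm z_{W^{l+2,p}}\le C(\norm{L^*z}_{W^{l,p}}+\norm z_{L^p})$ for
$l\le\alpha-1$. Iteration and the Gaussian lower bound prove (a). The first part
of (b) is dual to the Gaussian gradient bound \cite[Chapter 1]{Friedman}. The
second holds because $W^{2,p}$ is the domain of $L$.

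For (c), note that $W^{\alpha,p}$ is an algebra. By (a) and \eqref{eq:ratio},
$\Sigma:\nabla^2h$ is bounded in $W^{\alpha,p}$, and elliptic regularity
applies. For (d), Girsanov's theorem and the Feller property give weak
convergence of the laws, and the Gaussian tails give convergence of the means.
The bounds in (a) and (b), with compact Sobolev embeddings, upgrade the
convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

The semilinear equation for $\widehat V$ has a unique solution in $W^{2,p}$. The
maximum principle gives $\norm{\widehat V}_\infty\le\norm r_\infty/\beta$. The
$L^p$ estimate and interpolation then give
$\norm{\widehat V}_{W^{2,p}}+\norm{\nabla\widehat V}_\infty\le C$ \cite{GT}. Put
\[
\eta=\tfrac12|\widehat\Sigma-\Sigma|\,|\nabla^2\widehat V|
+\max_a|\widehat b(\cdot,a)-b(\cdot,a)|\,|\nabla\widehat V| .
\]
For a policy $\pi$, let $R^\pi=r^\pi+L^\pi\widehat V-\beta\widehat V$, where
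$r^\pi$ and $L^\pi$ are the true closed-loop reward and generator. Then
$R^\pi\le\eta$ for every $\pi$, and $R^{\widehat\pi}\ge-\eta$. The It\^o--Krylov
formula \cite[Section 2.10]{Krylov} gives
\[
V^\pi(s)-\widehat V(s)=\E_s\int_0^\infty e^{-\beta t}R^\pi(s_t)\,dt .
\]
By \eqref{eq:aronson}, $V^\pi\le\widehat V+C\norm\eta_{L^p}$ for every $\pi$,
and $V^{\widehat\pi}\ge\widehat V-C\norm\eta_{L^p}$. Subtracting proves the
claim. \qed

\section{Identification from a small ball}\label{app:id}

In the first three subsections we assume only that $\Sigma\in C^1$ is positive
definite and that $b$ is continuous.

\subsection{Observation at one time, with exponent close to one}

\begin{lemma}\label{lem:observe}
For every $\eta\in(0,1)$ there is $C$ such that
\[
\norm{Pu}\le C\norm{Pu}_{L^2(U)}^{1-\eta}\norm u^\eta
\qquad\text{for all }u\in L^2 .
\]
\end{lemma}

For self-adjoint $L$ this can be deduced from the spectral inequality that goes
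back to \cite{LR}. The proof below uses no spectral theory.

\begin{proof}
Let $\norm u=1$ and $\epsilon=\norm{Pu}_{L^2(U)}$. Define
\begin{equation}\label{eq:extension}
W(\zeta)=\sum_{j\ge0}\frac{(-1)^j\zeta^{2j}}{(2j)!}L^jPu .
\end{equation}
Since $\norm{L^jP}\le C^{j+1}j!$, this is an entire function with values in
$H^2$. On each disc it is bounded independently of $u$. It satisfies
\[
(\partial_\zeta^2+L)W=0,\qquad W(0)=Pu,\qquad W'(0)=0 .
\]
Set
\[
A=\sup_{|\zeta|\le4}\norm{W(\zeta)}_{H^1},\qquad
N=\norm W_{H^1(\T\times(1,2))} .
\]

Let $B\subset\R^d$ be an open ball containing $\overline U$ and $[0,1]^d$. Apply
\eqref{eq:cauchy} to the periodic extension of $W$, with $\Omega=B\times(0,3)$,
$\Gamma=U\times\{0\}$ and $\Omega'=(0,1)^d\times(1,2)$. Cauchy's estimates give
$\norm W_{H^1(\Omega)}\le CA$ and
$\norm{Pu}_{H^2}\le C(\norm{W''(0)}+\norm{W(0)})\le CA$. By interpolation on
$U$, $F\le C\epsilon^{1/2}A^{1/2}$. Since $\epsilon\le A$, we obtain, with
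$\gamma'=\gamma/2$,
\begin{equation}\label{eq:NA}
N\le C\epsilon^{\gamma'}A^{1-\gamma'} .
\end{equation}

We now bound $A$ by a power of $N$ close to one. Fix $\kappa\in(0,1)$. The
entire function $Z(\zeta)=\int_1^\zeta W$ satisfies $\norm Z_{H^1}\le N$ on
$[1,2]$. It also satisfies $\norm Z_{H^1}\le C_R$ on $\{|\zeta|\le R\}$, and we
may take $C_R\ge N$. In the slit disc $\{|\zeta|<R\}\setminus[1,2]$, the
harmonic measure of the slit tends to $1$ as $R\to\infty$, uniformly on
$\{|\zeta|\le5\}$. Choose $R$ so that it is at least $1-\kappa$ there. Since
$\log\norm Z_{H^1}$ is subharmonic, $\norm Z_{H^1}\le C_R^\kappa N^{1-\kappa}$
on $\{|\zeta|\le5\}$. Cauchy's estimate gives $A\le C_\kappa N^{1-\kappa}$.

Combining this with \eqref{eq:NA} yields
\[
\norm{Pu}\le A\le C_\kappa\,\epsilon^{\theta},\qquad
\theta=\frac{(1-\kappa)\gamma'}{\kappa+(1-\kappa)\gamma'} .
\]
The number $\gamma'$ does not depend on $\kappa$, so we can choose $\kappa$ with
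$\theta=1-\eta$.
\end{proof}

\subsection{Frequency filters for a non-self-adjoint generator}

The next lemma provides a substitute for the spectral projections of $-L$.

\begin{lemma}\label{lem:filter}
Let $0<E'<E''$ and $\varepsilon>0$. There are operators $F_k$ on $L^2$ and a
constant $C$ such that the following hold for all large $k$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{F_k}\le C$.
\item $\norm{F_ku}\le Ce^{k\dt(E''+\varepsilon\dt)}\norm{Pu}$ for all $u$.
\item $\norm{P(I-F_k)}\le Ce^{-k\dt(E'-\varepsilon\dt)}$.
\item Let $u_k\in H^2$ satisfy $\norm{u_k}=1$ and $\norm{(L/k+E)u_k}\to0$ for a
real $E$. Then $\norm{F_ku_k-u_k}\to0$ if $E<E'$, and $\norm{F_ku_k}\to0$ if
$E>E''$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0=\max\{1,\omega/\varepsilon\}$ and define
\[
\psi(w)=\frac{e^{E''w}-e^{E'w}}{(E''-E')w^2},\qquad
F_k=\frac1{2\pi i}\int_{\operatorname{Re}w=c_0}
\psi(w)\,e^{\varepsilon w^2/k}\,e^{wL/k}\,dw .
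\]
By \eqref{eq:sector},
\begin{equation}\label{eq:cancel}
e^{-\varepsilon y^2/k}\norm{e^{(x+iy)L/k}}\le e^{\omega x/k}
\qquad(x\ge c_0,\ y\in\R).
\end{equation}
Also $\psi(w)=O(|w|^{-2})$ at infinity in vertical strips. This proves (a) and
justifies the two contour shifts below.

For (b), move the contour to $\operatorname{Re}w=c_0+k\dt$ and write
$e^{wL/k}=e^{(w-k\dt)L/k}P$. On the new line,
\[
|\psi(w)|\le\frac{Ce^{k\dt E''}}{|w|^2},\qquad
|e^{\varepsilon w^2/k}|\le Ce^{\varepsilon k\dt^2}e^{-\varepsilon(\operatorname{Im}w)^2/k}.
\]
Now use \eqref{eq:cancel} with $x=c_0$.

For (c), the integrand of $PF_k$ contains $e^{(w+k\dt)L/k}$, which is
holomorphic for $\operatorname{Re}w>-k\dt$. Move the contour to
$\operatorname{Re}w=c_0-k\dt\le-1$. Since $\psi(w)=1/w+O(1)$ near zero, the
pole contributes exactly $P$. On the new line
$|\psi(w)|\le Ce^{-k\dt E'}/|w|^2$, and the bound on $e^{\varepsilon w^2/k}$ is
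unchanged. Again use \eqref{eq:cancel} with $x=c_0$.

For (d), fix $w$ on the contour. Then
\[
e^{wL/k}u_k-e^{-Ew}u_k
=w\int_0^1e^{\tau wL/k}e^{-(1-\tau)Ew}(L/k+E)u_k\,d\tau\longrightarrow0 .
\]
By dominated convergence, $\norm{F_ku_k-\varphi(E)u_k}\to0$, where
\[
\varphi(E)=\frac1{2\pi i}\int_{\operatorname{Re}w=c_0}\psi(w)e^{-Ew}\,dw
=\frac{(E''-E)_+-(E'-E)_+}{E''-E'} .
\]
This equals $1$ for $E<E'$ and $0$ for $E>E''$.
\end{proof}

\subsection{Recovery of the diffusion matrix}

\begin{proposition}\label{prop:cov}
If $P^1f=P^2f$ on $U$ for all continuous $f$ on $\T$, then $\Sigma_1=\Sigma_2$
on $\T$.
\end{proposition}

\begin{proof}
The hypothesis extends to $f\in L^2$ by density. Suppose the conclusion fails.
After exchanging the indices if necessary, there are $x_0$, $\xi$ and numbers
$E_j$ such that
\[
\tfrac12\xi^\top\Sigma_1(x_0)\xi<E_1<E_2<E_3<E_4<\tfrac12\xi^\top\Sigma_2(x_0)\xi .
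\]
The point $x_0$ need not lie in $U$. Choose $\varepsilon>0$ and $\eta\in(0,1)$
so small that
\[
E_2+\varepsilon\dt<(1-\eta)(E_3-\varepsilon\dt).
\]
Let $F_k$ be the filter of $L_1$ for the pair $(E_1,E_2)$, and $G_k$ the filter
of $L_2$ for the pair $(E_3,E_4)$.

Let $\norm u=1$ and $g=(I-G_k)u$, so that $\norm g\le C$. We apply
Lemma~\ref{lem:filter}(b), then Lemma~\ref{lem:observe} for $L_1$ together with
the hypothesis, and finally Lemma~\ref{lem:filter}(c):
\begin{align*}
\norm{F_kg}&\le Ce^{k\dt(E_2+\varepsilon\dt)}\norm{P^1g}
\le Ce^{k\dt(E_2+\varepsilon\dt)}\norm{P^2g}_{L^2(U)}^{1-\eta}\\
&\le C\exp\bigl(k\dt[E_2+\varepsilon\dt-(1-\eta)(E_3-\varepsilon\dt)]\bigr).
\end{align*}
Hence $\norm{F_k(I-G_k)}\to0$.

Take $\phi\in C_c^\infty(\R^d)$ with unit $L^2$ norm, and let
\[
u_k(x)=k^{d/8}\phi\bigl(k^{1/4}(x-x_0)\bigr)e^{i\sqrt k\,\xi\cdot x}.
\]
For large $k$ this defines a unit vector of $L^2(\T)$. Direct differentiation
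gives $\norm{(L_i/k+\frac12\xi^\top\Sigma_i(x_0)\xi)u_k}=O(k^{-1/4})$ for
$i=1,2$. By Lemma~\ref{lem:filter}(d), $G_ku_k\to0$ and $F_ku_k-u_k\to0$. So
$\norm{F_k(I-G_k)u_k}\to1$, a contradiction.
\end{proof}

\subsection{Recovery of the drift}

Now let $\Sigma\in C^3$ and $b\in C^2$. Give $\T$ the metric
$\mathsf g=\Sigma^{-1}$, and let $L_0$ be half its Laplace--Beltrami operator.
Then $L=L_0+X\cdot\nabla$ for a $C^2$ vector field $X$. The periodic function
$L_0x$ has zero integral against the Riemannian volume. So there is a map
$Y:\R^d\to\R^d$ with $Y(x)-x$ periodic and $L_0Y=0$. It is $C^3$, and it is
smooth if $\Sigma$ is. We write
\begin{equation}\label{eq:PY}
P_tY(x):=\E_xY(s_t)=Y(x)+\int_0^tP_\tau(LY)(x)\,d\tau ,
\end{equation}
where $LY$ is periodic.

A Killing field is a vector field whose flow preserves $\mathsf g$. Its second
covariant derivative is the curvature tensor applied to the field. Therefore a
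$C^2$ Killing field is $C^3$, and it vanishes identically if it vanishes on an
open set.

\begin{lemma}\label{lem:killing}
If $v$ is a periodic $C^2$ Killing field, then $v\cdot\nabla Y$ is a constant
vector $\ell(v)$. If $\ell(v)=0$, then $v=0$.
\end{lemma}

\begin{proof}
Let $\Phi_\tau$ be the flow of $v$ on $\R^d$. The function $Y\circ\Phi_\tau-Y$
is periodic and $L_0$-harmonic, hence constant. Differentiating at $\tau=0$
gives the first claim. Since $Y(x)-x$ is periodic, $\int_\T\det\nabla Y=1$, so
$\nabla Y$ is invertible on some open set. If $\ell(v)=0$, then $v$ vanishes on
that set, and so everywhere.
\end{proof}

\begin{lemma}\label{lem:symmetry}
Let $v$ be a periodic $C^2$ vector field such that
\begin{equation}\label{eq:intertwine}
v\cdot\nabla Pf=P(v\cdot\nabla f)\quad\text{on }U,\qquad
\text{for all }f\in C^\infty(\T).
\end{equation}
Then $v$ is a Killing field, and $v\cdot\nabla P_tY=\ell(v)$ on $\R^d$ for all
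$t\ge0$.
\end{lemma}

\begin{proof}
Since $P:C^0\to C^1$ is bounded, \eqref{eq:intertwine} extends to $f\in C^1$.
Choose a ball $U'\Subset U$ and $\tau_0>0$ such that $\Phi_\tau(U')\subset U$ for
$|\tau|\le\tau_0$. For such $\tau$ and for $x\in U'$, \eqref{eq:intertwine} says
that $t\mapsto[P(f\circ\Phi_t)](\Phi_{\tau-t}x)$ has zero derivative between $0$
and $\tau$. Thus $(Pf)\circ\Phi_\tau=P(f\circ\Phi_\tau)$ on $U'$. Equivalently,
the generator
\[
L^\tau f=\bigl(L(f\circ\Phi_{-\tau})\bigr)\circ\Phi_\tau
\]
satisfies $e^{\dt L^\tau}f=Pf$ on $U'$. As $\Phi_\tau$ is $C^2$, the operator
$L^\tau$ has a $C^1$ diffusion matrix and a continuous drift. By
Proposition~\ref{prop:cov}, its diffusion matrix is $\Sigma$. So $\Phi_\tau$ is
an isometry and $v$ is a Killing field.

In particular $\Phi_\tau$ is $C^3$ and commutes with $L_0$. Hence
$L^\tau-L=w\cdot\nabla$, where $w=\Phi_\tau^*X-X$ is $C^2$. By
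\eqref{eq:commute}, $w$ satisfies \eqref{eq:intertwine} on $U'$. By the first
paragraph, $w$ is a Killing field too. Since
$Y\circ\Phi_{-\tau}=Y-\tau\ell(v)$,
\[
\ell(w)=L^\tau Y-LY=(LY)\circ\Phi_\tau-LY .
\]
The right side has zero integral against the Riemannian volume, which
$\Phi_\tau$ preserves. So $\ell(w)=0$, and $w=0$ by Lemma~\ref{lem:killing}.

Thus $\Phi_\tau$ commutes with $L$ and with every $P_t$, and it leaves $LY$
invariant. The integral in \eqref{eq:PY} is therefore invariant under the flow,
and $v\cdot\nabla P_tY=v\cdot\nabla Y=\ell(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Proposition~\ref{prop:cov} gives $\Sigma_1=\Sigma_2$. By \eqref{eq:commute},
$v=b_2-b_1$ satisfies \eqref{eq:intertwine} with $P=P^1$. Duhamel's formula and
Lemma~\ref{lem:symmetry} give
\[
P^2_\dt Y-P^1_\dt Y=\int_0^\dt P^2_t\bigl(v\cdot\nabla P^1_{\dt-t}Y\bigr)\,dt
=\dt\,\ell(v).
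\]
The left side vanishes on $U$, because $Y$ is the identity plus a periodic
function. So $\ell(v)=0$, and $v=0$ by Lemma~\ref{lem:killing}.
\end{proof}

\begin{remark}[Nonperiodic coefficients]\label{rem:nonperiodic}
Let $L_1,L_2$ be uniformly elliptic on $\R^d$ with $C_b^3$ coefficients. Suppose
they have the same transitions from $U$, and that $K=L_2-L_1$ vanishes on some
open set $O$. Then $K=0$.

Indeed, \eqref{eq:extension} and \eqref{eq:cauchy} apply in $L^2(\R^d)$. They
show that $Pg$, for $P=P^1$, cannot vanish on a ball unless $g=0$. The same holds
for $P^*$. For $\phi\in C_c^\infty(U)$, the adjoint of \eqref{eq:commute} reads
$P^*K^*\phi=K^*P^*\phi$, and this vanishes on $O$. So $K^*\phi=0$, that is, $K=0$
on $U$. Then \eqref{eq:commute} gives $PKf=0$ on $U$, hence $Kf=0$, for all
$f\in C_c^\infty(\R^d)$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:consistent}}

Let $(\phi_j)_{j\ge1}$ be dense in the unit ball of
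$C_0(\R^d\times\A\times\R^d)$. For $\vartheta\in\mathfrak M$ put
$H_j^\vartheta(s,a)=\int\phi_j(s,a,s')\,\rho^\vartheta_\dt(ds'\mid s,a)$. This is
continuous in $(\vartheta,s,a)$. Define
\[
\mathcal E(\vartheta)=\sum_j2^{-j}\Bigl|\frac1n\sum_i
\bigl(\phi_j(s_i,a_i,s_i')-H_j^\vartheta(s_i,a_i)\bigr)\Bigr|,\qquad
\mathsf d(\vartheta,\vartheta')=\sum_j2^{-j}
\Bigl|\int(H_j^\vartheta-H_j^{\vartheta'})\,d\mu\Bigr| .
\]
Let $\widehat\vartheta$ minimize $\mathcal E$, let $\vartheta$ be the true model,
and let $\mu_n$ be the empirical law of the $(s_i,a_i)$. Then
\[
\mathsf d(\vartheta,\widehat\vartheta)\le2\mathcal E(\vartheta)
+2\sum_j2^{-j}\sup_{\vartheta'}\Bigl|\int H_j^{\vartheta'}\,d(\mu_n-\mu)\Bigr| .
\]
We have $\E\,\mathcal E(\vartheta)\le n^{-1/2}$. The second term does not depend
on $\vartheta$. Its mean tends to zero by the uniform law of large numbers for a
bounded continuous family with a compact index set.

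If $\mathsf d(\vartheta,\vartheta')=0$, the two kernels agree $\mu$-almost
everywhere, and by continuity on all of $U\times\A$. Theorem~\ref{thm:id} then
gives $\vartheta=\vartheta'$. Since $\mathsf d$ is continuous and $\mathfrak M$
is compact, $\widehat\vartheta\to\vartheta$ in probability, uniformly in
$\vartheta$. Proposition~\ref{prop:transfer} completes the proof. \qed

\section{Lipschitz stability}\label{app:stable}

We first show that the unobserved term in \eqref{eq:ratio} depends compactly on
the drift. We then use Appendix~\ref{app:id} to rule out a kernel.

\subsection{The unobserved time derivative}

\begin{lemma}\label{lem:compact}
Let $b$ and $b'=b+v$ belong to $\Theta$. Let $\nu,\nu_0\in\mathcal N$ and
$h=q^b_\nu/q^b_{\nu_0}$. Then $v\cdot\nabla h=R_1+R_2$, where
\[
\norm{R_1}_{L^p}\le C\,D_{\mathcal N}(b,b'),\qquad
\norm{R_2}_{W^{1,p}}\le C\norm v_{L^p}.
\]
The constant is independent of $b$, $b'$ and $\mathcal N$.
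\end{lemma}

\begin{proof}
Primes refer to $b'$. Write $q_t=q^b_{\nu,t}$ and $e_t=q'_t-q_t$. Then
$\partial_te=L'^*e-\dv(vq)$ and
$e_t=-\int_0^tP'^*_{t-\tau}\dv(vq_\tau)\,d\tau$. Let $t_0=\dt/2$. By
\eqref{eq:aronson} and Lemma~\ref{lem:reg}(b),
\[
\norm{e_{t_0}}_{L^1}\le C\norm v_{L^p}\int_0^{t_0}(t_0-\tau)^{-1/2}\tau^{-1/4}\,d\tau
\le C\norm v_{L^p}.
\]
For $t>t_0$,
\[
e_t=P'^*_{t-t_0}e_{t_0}-\int_0^{t-t_0}P'^*_\tau\dv(vq_{t-\tau})\,d\tau .
\]
Differentiate this twice at $t=\dt$. Each derivative falls either on a semigroup
at time $t_0$, or on $q_{t-\tau}$ with $t-\tau\ge t_0$. By
Lemma~\ref{lem:reg}(a,b), $\norm{\partial_t^je_\dt}_{L^p}\le C\norm v_{L^p}$ for
$j\le2$. For $j\le1$, the function $z=\partial_t^je$ solves
\[
\tfrac12\nabla^2:(\Sigma z)=\partial_t^{j+1}e+\dv(b'z+v\,\partial_t^jq).
\]
At $t=\dt$ the right side has $W^{-1,p}$ norm at most $C\norm v_{L^p}$. Elliptic
regularity gives
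\begin{equation}\label{eq:gain}
\norm{e_\dt}_{W^{1,p}}+\norm{\partial_te_\dt}_{W^{1,p}}\le C\norm v_{L^p}.
\end{equation}
The same bound holds for $\nu_0$, whose densities we denote by $q_0$ and $q_0'$.

Subtract \eqref{eq:ratio} for $b$ from \eqref{eq:ratio} for $b'$, at $t=\dt$.
This gives the decomposition with $R_2=\partial_th-\partial_th'$ and
\[
R_1=\tfrac12\Sigma:\nabla^2(h'-h)
+(\dv\Sigma+\Sigma\nabla\log q_0'-b')\cdot\nabla(h'-h)
+\Sigma\nabla\log\frac{q_0'}{q_0}\cdot\nabla h .
\]
The bound on $R_1$ follows from Lemma~\ref{lem:reg}(a). Since
$\partial_th=\partial_tq/q_0-q\,\partial_tq_0/q_0^2$, the term $R_2$ is a linear
combination of the differences in \eqref{eq:gain}, with coefficients bounded in
$C^1$. This gives the bound on $R_2$.
\end{proof}

\subsection{Gradients of ratios span at every endpoint}

\begin{lemma}\label{lem:span}
For each $b\in\Theta$ there are points $x_0,\dots,x_l\in U$ with the following
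property. The gradients of $h_j=q^b_{\delta_{x_j}}/q^b_{\delta_{x_0}}$,
$1\le j\le l$, span $\R^d$ at every point of $\T$.
\end{lemma}

\begin{proof}
Fix $x_0\in U$ and write $\mathsf p_t(x,z)=q^b_{\delta_x,t}(z)$. Fix $z\in\T$.
Suppose that $\xi\ne0$ is orthogonal to
$\nabla_z[\mathsf p_\dt(x,z)/\mathsf p_\dt(x_0,z)]$ for all $x\in U$. Put
\[
\lambda_0=\xi\cdot\nabla_z\log\mathsf p_\dt(x_0,z),\qquad
u_t(x)=(\xi\cdot\nabla_z-\lambda_0)\mathsf p_t(x,z).
\]
Then $u_\dt=0$ on $U$, and $u_\dt=P_{\dt-t}u_t$ for $0<t<\dt$.
Lemma~\ref{lem:observe}, applied with step $\dt-t$, gives $u_\dt=0$ on $\T$. By
injectivity, $u_t=0$.

Integrating against a smooth function $f(x)$ gives
$\xi\cdot\nabla P_t^*f(z)=\lambda_0P_t^*f(z)$. As $t\to0$, $P_t^*f\to f$ in
$W^{2,p}\subset C^1$. Choosing $f$ with $f(z)=0$ and $\nabla f(z)=\xi$ gives a
contradiction. So finitely many gradients span at $z$, and hence near $z$.
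Compactness of $\T$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Suppose the theorem is false. Then there are families $\mathcal N_k$ that are
$(1/k)$-dense in $U$, and drifts $b_k$ and $b_k'=b_k+v_k$ in $\Theta$, such that
\[
D_k:=D_{\mathcal N_k}(b_k,b_k')<\norm{v_k}_{L^p}/k .
\]
Pass to a subsequence along which $b_k\to b$ and $b_k'\to b'$ in $C^2$. For each
$x\in U$, choose $\nu_k^x\in\mathcal N_k$ supported in $B(x,1/k)$. Since
$D_k\to0$, Lemma~\ref{lem:reg}(d) shows that $b$ and $b'$ satisfy the hypothesis
of Theorem~\ref{thm:id}. Hence $b=b'$. From now on $L$ and $P_t$ refer to this
limit, and $u_k=v_k/\norm{v_k}_{L^p}$.

\paragraph{Step 1: a nonzero limit.}
Take $x_0,\dots,x_l$ from Lemma~\ref{lem:span}. Let $h_{k,j}$ be the ratio
formed from $b_k$, $\nu_k^{x_j}$ and $\nu_k^{x_0}$. Then $h_{k,j}\to h_j$ in
$C^2$. So, for large $k$, the matrices with rows $\nabla h_{k,j}$ have left
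inverses that converge uniformly on $\T$. By Lemma~\ref{lem:compact}, each
$u_k\cdot\nabla h_{k,j}$ is the sum of a term tending to zero in $L^p$ and a term
bounded in $W^{1,p}$. Along a subsequence, therefore, $u_k\to u$ in $L^p$, with
$\norm u_{L^p}=1$.

\paragraph{Step 2: the limit does not change the data to first order.}
Let $f\in C^2(\T)$ or $f=Y$. By Duhamel's formula,
\[
\int\bigl(P^{b_k'}_\dt f-P^{b_k}_\dt f\bigr)\,d\nu_k^x
=\int_0^\dt\!\int_\T q^{b_k'}_{\nu_k^x,t}\;v_k\cdot\nabla P^{b_k}_{\dt-t}f\;dz\,dt .
\]
The left side is $O(D_k)$. Divide by $\norm{v_k}_{L^p}$ and let $k\to\infty$.
The inner integral converges for each $t\in(0,\dt)$ by Lemma~\ref{lem:reg}(d).
It is bounded by $Ct^{-1/4}$, by \eqref{eq:aronson} and
Lemma~\ref{lem:reg}(b). For $f=Y$ we use \eqref{eq:PY} in both statements.
Dominated convergence gives
\begin{equation}\label{eq:linear}
Z_f(x):=\int_0^\dt P_t\bigl(u\cdot\nabla P_{\dt-t}f\bigr)(x)\,dt=0
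\qquad(x\in U).
\end{equation}

\paragraph{Step 3: commutation.}
Let $\phi\in C_c^\infty(U)$ and $f\in C^\infty(\T)$. Then $Lf\in C^2$, and
$L^*\phi$ is supported in $U$. Differentiate
$\langle P_t^*\phi,\,u\cdot\nabla P_{\dt-t}f\rangle$ in $t$ and integrate over
$[0,\dt]$. By \eqref{eq:linear},
\begin{equation}\label{eq:weak}
\langle\phi,\,P(u\cdot\nabla f)-u\cdot\nabla Pf\rangle
=\langle L^*\phi,Z_f\rangle-\langle\phi,Z_{Lf}\rangle=0 .
\end{equation}

\paragraph{Step 4: regularity.}
Since $f$ is arbitrary, \eqref{eq:weak} says that
$\dv(u\,P^*\phi)=P^*\dv(u\phi)$ on $\T$. By Lemma~\ref{lem:reg}(a,b), the right
side belongs to $W^{\alpha+1,p}\subset C^3$. Choose probability densities
$\phi_j\in C_c^\infty(U)$ concentrated near $x_j$. Put $\tilde q_j=P^*\phi_j$ and
$\tilde h_j=\tilde q_j/\tilde q_0$, which are $C^3$. By Lemma~\ref{lem:reg}(d),
the gradients $\nabla\tilde h_j$ span everywhere if the $\phi_j$ are
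concentrated enough. Moreover,
\[
\tilde q_0\;u\cdot\nabla\tilde h_j
=\dv(u\tilde q_j)-\tilde h_j\dv(u\tilde q_0)\in C^3 .
\]
Solving this linear system shows that $u\in C^2$.

\paragraph{Step 5: contradiction.}
By \eqref{eq:weak}, $u$ satisfies \eqref{eq:intertwine}.
Lemma~\ref{lem:symmetry} shows that $u$ is a Killing field and that
$Z_Y=\dt\,\ell(u)$. By \eqref{eq:linear}, $\ell(u)=0$. So $u=0$ by
Lemma~\ref{lem:killing}, which contradicts $\norm u_{L^p}=1$. \qed

\section{Sampling error}\label{app:sample}

We prove Proposition~\ref{prop:sample}. Fix an action and drop it from the
notation.

The kernel $K_J$ of $S_J$ satisfies $\norm{K_J}_{L^2}^2\le CJ^d$ and
$\norm{K_J}_{L^p}^p\le CJ^{d(p-1)}$. The endpoints are independent and have
bounded densities, and $\E\widehat q_j=q^b_{\nu_j}$. For a cell containing
$N\ge n_*\ge J^d$ samples, Rosenthal's inequality gives
\[
\E\norm{S_J(\widehat q_j-q^b_{\nu_j})}_{L^p}^p
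\le C\bigl[(J^d/N)^{p/2}+(J^d/N)^{p-1}\bigr]\le C(J^d/n_*)^{p/2}.
\]
Also $\E|\widehat m_j-m^b_{\nu_j}|\le Cn_*^{-1/2}$. Put
\[
e_j=q^{\widehat b}_{\nu_j}-q^b_{\nu_j},\qquad
\epsilon=\max_j\bigl\{\norm{S_Je_j}_{L^p}+|m^{\widehat b}_{\nu_j}-m^b_{\nu_j}|\bigr\}.
\]
Since $\widehat b$ minimizes \eqref{eq:criterion}, $\epsilon\le2\mathcal E(b)$.
Hence $\E\epsilon\le C(J^d/n_*)^{1/2}$.

We use two standard bounds for smooth Fourier cutoffs:
\[
\norm{S_Jz}_{W^{l,p}}\le CJ^l\norm{S_Jz}_{L^p},\qquad
\norm{(I-S_J)z}_{W^{l,p}}\le CJ^{l-l'}\norm z_{W^{l',p}}\quad(l\le l').
\]
With Lemma~\ref{lem:reg}(a) they give
$\norm{e_j}_{W^{1,p}}\le C(J\epsilon+J^{-\alpha})$.

For two cells $i,j$, let $h=q^b_{\nu_j}/q^b_{\nu_i}$, and let $\widehat h$ be the
same ratio for $\widehat b$. Then
\[
\widehat h-h=(e_j-he_i)/q^{\widehat b}_{\nu_i}.
\]
This is a sum of two terms of the form $Ae$, with $\norm A_{C^1}\le C$ and
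$e\in\{e_i,e_j\}$. Split
\[
Ae=A\,S_Je+(S_{J/4}A)(I-S_J)e+\bigl((I-S_{J/4})A\bigr)(I-S_J)e .
\]
The first term has $L^p$ norm at most $C\epsilon$. The second has frequencies
$|k|>J/2$, so $S_{J/4}$ annihilates it. The third has $L^p$ norm at most
$CJ^{-1}J^{-\alpha-1}$, because $\norm{(I-S_{J/4})A}_\infty\le C/J$. Thus
\[
\norm{S_{J/4}(\widehat h-h)}_{W^{2,p}}\le CJ^2(\epsilon+J^{-\alpha-2}).
\]
By Lemma~\ref{lem:reg}(c),
$\norm{(I-S_{J/4})(\widehat h-h)}_{W^{2,p}}\le CJ^{-\alpha}$. Altogether,
\[
\E D_{\mathcal N}(b,\widehat b)\le C\bigl(J^{2+d/2}n_*^{-1/2}+J^{-\alpha}\bigr).
\]
For $J=n_*^{1/(2\alpha+d+4)}$, both terms equal $n_*^{-\alpha/(2\alpha+d+4)}$.
\qed

\section{The lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} by Fano's method \cite[Chapter 2]{Tsybakov}.
The point is an information bound that holds at every starting state.

\subsection{The hypotheses}

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$, let $\Lap$ denote the Euclidean
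Laplacian, and put
\[
w=\Lap^2(\partial_2\phi,-\partial_1\phi,0,\dots,0).
\]
This field is divergence free, and its first component is not identically zero.
Let $\mathsf h=n^{-1/(2\alpha+d+4)}$. Place $K\asymp\mathsf h^{-d}$ disjoint
cubes $Q_j=z_j+(0,\mathsf h)^d$ in $[0,1/6]^d$. For $\theta\in\{\pm1\}^K$ and a
small constant $\kappa\in(0,1]$, define the periodic field
\[
v_\theta=\sum_j\theta_jv_j,\qquad
v_j(s)=\kappa\,\mathsf h^\alpha\,w\bigl((s-z_j)/\mathsf h\bigr)
\quad\text{on }[0,1)^d .
\]
Fix a surjection $\varsigma:\A\to\{\pm1\}$ and let
$b_\theta(s,a)=\varsigma(a)v_\theta(s)$. These drifts lie in $\Theta$ if $\kappa$
is small.

\subsection{Information in one transition}

Let $v=\pm v_\theta$, and let $B$ be a Brownian motion started at an arbitrary
point $x$. By Girsanov's theorem, the likelihood ratio of the endpoint against
the driftless model is $\E[\mathcal Z_\dt\mid B_\dt]$, where
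\[
\mathcal Z_t=1+\int_0^tv(B_\tau)\cdot dB_\tau
+\int_0^t(\mathcal Z_\tau-1)\,v(B_\tau)\cdot dB_\tau .
\]
By It\^o's isometry, the last term has second moment at most
$C\norm v_\infty^4$ at time $\dt$.

Let $G_\tau$ be the $N(0,\tau I)$ density, and let $\tau(t)=t(\dt-t)/\dt$. Then
\begin{equation}\label{eq:bridge}
\E\Bigl[\int_0^\dt v(B_t)\cdot dB_t\Bigm|B_\dt=x+z\Bigr]
=\frac z\dt\cdot\int_0^\dt(G_{\tau(t)}*v)(x+tz/\dt)\,dt .
\end{equation}
To see this, expand $v$ in Fourier modes $\hat v_ke^{2\pi ik\cdot s}$. Since
$\dv v=0$, we have $\hat v_k\cdot k=0$. So $\hat v_k\cdot B$ and $k\cdot B$ are
independent, also after conditioning on the endpoint. The first process has
conditional mean velocity $\hat v_k\cdot z/\dt$. The conditional law of $B_t$ is
$N(x+tz/\dt,\tau(t)I)$. This proves \eqref{eq:bridge}.

The field $v$ equals $\Lap^2$ of a field bounded by
$C\kappa\mathsf h^{\alpha+4}$. Therefore
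\[
\norm{G_\tau*v}_\infty\le C\kappa\mathsf h^\alpha\min\{1,\mathsf h^4/\tau^2\},
\]
and \eqref{eq:bridge} is at most $C\kappa|z|\mathsf h^{\alpha+2}$ in absolute
value. Uniformly in the starting state and the action, the $\chi^2$ divergence
of one transition from the driftless one is at most
\[
C(\kappa^2\mathsf h^{2\alpha+4}+\kappa^4\mathsf h^{4\alpha})
\le C\kappa^2\mathsf h^{2\alpha+4}.
\]
By the chain rule, under any adaptive design the Kullback--Leibler divergence of
the whole sample from the driftless model is at most
$Cn\kappa^2\mathsf h^{2\alpha+4}\le C\kappa^2K$.

\subsection{From testing to control}

The driftless model has value $V_0=\sin(2\pi s^{(1)})/(\beta+2\pi^2)$. Put
$g_j=v_j\cdot\nabla V_0$ and $g_\theta=\sum_j\theta_jg_j$. Since
$\cos(2\pi s^{(1)})\ge\frac12$ on the cubes,
$\int_\T|g_j|\ge c\kappa\mathsf h^{\alpha+d}$. It\^o's formula gives, for every
policy,
\[
V^\pi(s)=V_0(s)+\E_s\int_0^\infty e^{-\beta t}\,
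\varsigma(\pi(s_t))\,g_\theta(s_t)\,dt .
\]

Draw $s_0$ uniformly from $[0,1)^d$. By Girsanov's theorem and Pinsker's
inequality, replacing $s_t$ by Brownian motion changes the expectation by at most
$C\norm{v_\theta}_\infty^2\le C\mathsf h^{2\alpha}$. Brownian motion with this
initial law is uniform modulo $\Z^d$. Define
\[
\bar\varsigma_\pi(z)=\beta\int_0^\infty e^{-\beta t}\,
\E\bigl[\varsigma(\pi(B_t))\mid B_t=z\bmod\Z^d\bigr]\,dt\in[-1,1].
\]
This function does not depend on $\theta$. Comparing $\pi$ with a policy whose
sign is that of $g_\theta$, we get
\begin{equation}\label{eq:gap}
\norm{V^*-V^\pi}_\infty\ge\frac1\beta\sum_j
\int_{Q_j}\bigl(|g_j|-\theta_j\bar\varsigma_\pi g_j\bigr)-C\mathsf h^{2\alpha}.
\end{equation}

Let $\widehat\theta_j$ be the sign of $\int\bar\varsigma_{\widehat\pi}g_j$, with
ties broken arbitrarily. Every summand in \eqref{eq:gap} is nonnegative. For
$\pi=\widehat\pi$, it is at least $\int|g_j|$ when $\widehat\theta_j\ne\theta_j$.

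By the Varshamov--Gilbert lemma, there are at least $2^{K/8}$ sign vectors at
pairwise Hamming distance at least $K/8$. Take $\kappa$ small and $n$ large. By
Fano's inequality, for one of these vectors $\widehat\theta$ has at least $K/16$
errors with probability at least $\frac12$. For that vector,
\[
\E\norm{V^*-V^{\widehat\pi}}_\infty
\ge c\kappa K\mathsf h^{\alpha+d}-C\mathsf h^{2\alpha}
\ge c'\,n^{-\alpha/(2\alpha+d+4)}
\]
once $n$ is large. \qed

\end{document}
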